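# LOGARITHMIC POLES AND THE LIMITS OF FUNCTIONAL DATA ANALYSIS THROUGH DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Rodríguez, Dunson and Gelfand estimate and cluster curves with a nested Dirichlet process mixture of Gaussians for predictors and outcomes, and assert consistency for compactly supported densities. We find exact thresholds at which their model, with its hyperpriors, stops being consistent. We take a fixed number of curves with proportional sample sizes, and compactly supported densities in which one coordinate $u$ has a regular pole with $P(u\le r)\sim\lambda\,\{\log\log(1/r)\}^b/\log(1/r)$. With several curves, weak consistency holds throughout this class if and only if $b<0$. At $b=0$ the posterior clustering maximizes a mutual information minus $\lambda$ times a Rényi entropy of order $1/2$. Curves sharing a pole with $\lambda>1$ are then merged however different they are. With one curve, weak consistency holds if and only if $b<2$, although Kullback–Leibler support is already lost at $b=-1$. For $b>2$ the posterior collapses to a single Gaussian, and every median curve converges in measure to the pooled least-squares fit.

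*Key words and phrases.* Functional clustering; Inconsistency; Nested Dirichlet process; Nonparametric regression; Quantization; Wishart hyperprior.

## 1. INTRODUCTION

A regression curve can be estimated by modeling the joint density of predictors and outcomes and then conditioning (Müller et al., 1996). Rodríguez et al. (2009), henceforth RDG, extend this idea to several curves through the nested Dirichlet process, with a baseline measure that is learned from all the data. Their Theorem 2 concerns data from Gaussian mixtures. Their Corollary 3 goes further and asserts consistency of each estimated curve, under a sampling scheme that asks only for absolute continuity and bounded support. (Numbers refer to the preprint.) In this paper we ask how far such a guarantee can extend.

Most consistency theory for Gaussian mixtures starts from the Kullback–Leibler condition of Schwartz (1965). Examples are Ghosal et al. (1999), Tokdar (2006) and, for multivariate location-scale mixtures, Canale and De Blasi (2017). Bariletto and Walker (2026) show that little else is needed for Hellinger consistency of conjugate location mixtures, and Catalano et al. (2022) extend Schwartz's theory to several samples. These results do not describe what happens when the condition fails.

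The known negative results are of other kinds. Miller and Harrison (2014) study the number of components. Linero (2026), in the tradition of Diaconis and Freedman (1986), shows that a hyperprior can make an unsmoothed Dirichlet process inconsistent. Three observations are closer to ours. Camerlenghi et al. (2019) show that one shared atom forces the nested process to identify two populations. Wade et al. (2014) show that the predictors can dominate the partition in joint mixture regression. Dinner et al. (2020) note that tied data can make the posterior density unbounded in a finite mixture with a scale hyperprior. None of these gives inconsistency of a Gaussian mixture at a fixed density.

We consider densities with a logarithmic pole in one coordinate, indexed by the exponent $b$ of condition (P) in Section 2.2. For a fixed number of curves with proportional sample sizes, all having the pole, we obtain the following picture. All limits are in probability.

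| Pole | Clustering of the curves | Posterior of each density |
|---|---|---|
| $b<0$ | distinct densities are kept apart | weakly consistent |
| $b=0$ | maximizes information minus a Rényi penalty | tends weakly to the average over its block |
| $0<b<2$ | one block | tends weakly to the pooled density |
| $b=2$ | one block | keeps mass outside the true support |
| $b>2$ | one block | tends in $L^1$ to a single Gaussian |

For the last row it is enough that one experiment has the pole. The second row already contradicts Corollary 3 of RDG, even with a uniform design and infinitely differentiable curves.

The mechanism is as follows. To fit the observations nearest the pole, the posterior makes the determinant of the baseline scale matrix extremely small. Every wider Gaussian component then costs about $n(\log n)^{b-2}$ in log prior mass. Resolving the pole takes about $\log^2n$ components, and merged curves pay for them only once. Merging therefore competes with the likelihood when $b=0$, and a single component becomes too expensive when $b=2$.

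Section 2 describes the model and the data. Section 3 gives matching bounds on the marginal likelihood, and Section 4 derives the posterior limits. Section 5 presents examples, and Section 6 discusses the scope of the results.

## 2. HIERARCHICAL MODEL AND SAMPLING SCHEME

**2.1. Nested Dirichlet process mixtures.** Experiment $j=1,\dots,J$ supplies $n_j$ observations $z=(y,x)\in\mathbb R^d$, $d\ge2$. Model (10) of RDG assigns them the random density
$$\tilde g_j(z)=\int\phi(z\mid\theta,\Sigma)\,H_j(d\theta,d\Sigma),\qquad \{H_1,\dots,H_J\}\sim\mathrm{nDP}(\alpha,\beta,H_0).$$
Under $H_0$, the matrix $\Sigma$ is inverse Wishart with $\nu>d-1$ degrees of freedom and scale matrix $\Psi$, and $\theta\mid\Sigma\sim\mathrm N(\theta_0,\Sigma/\kappa)$. In their notation $\nu=\nu_0$, $\kappa=\kappa_0$ and $\Psi=\nu_0\Sigma_0$. The hyperpriors are independent and nondegenerate: normal for $\theta_0$, Wishart for $\Psi$, and gamma for $\kappa$, $\alpha$ and $\beta$. Their parameters are arbitrary. The case $J=1$ is the single-curve model (4) of RDG.

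Write $\omega=(\theta_0,\kappa,\Psi,\beta)$. Ties among the $H_j$ define a partition $\mathcal P$ of the experiments into *blocks* $B$. It is independent of $\omega$, and each partition has prior probability $w(\mathcal P)>0$. Given $(\mathcal P,\omega)$, the blocks have independent $\mathrm{DP}(\beta H_0)$ mixing measures $H_B$, with densities $\tilde g_B$. The one-block partition is denoted by $\mathcal O$.

Shared atoms define a partition $\rho$ of the observations into $K$ *clusters*. Let a cluster $I$ have size $m=m_I$, mean $\bar z_I$ and scatter matrix $S_I=\sum_{i\in I}(z_i-\bar z_I)(z_i-\bar z_I)'$. Given $\omega$, the joint density of $(\mathcal P,\rho)$ and the data is
$$w(\mathcal P)\,\frac{\beta^K\prod_I(m_I-1)!\,M(I)}{\prod_B\beta^{(n_B)}},\tag{1}$$
where $n_B=\sum_{j\in B}n_j$, $\beta^{(k)}$ is the rising factorial, and
$$M(I)=Z_m\Big(\frac{\kappa}{\kappa+m}\Big)^{d/2}\frac{|\Psi|^{\nu/2}}{|\Psi_I/m|^{(\nu+m)/2}},\qquad \Psi_I=\Psi+S_I+\frac{\kappa m}{\kappa+m}(\bar z_I-\theta_0)(\bar z_I-\theta_0)'.\tag{2}$$
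The constant $Z_m$ depends only on $(m,\nu,d)$, and $|\log Z_m|\le Cm$ by Stirling's formula. Given $\omega$, a single observation is Student with $\nu-d+1$ degrees of freedom, center $\theta_0$ and scale matrix proportional to $(1+1/\kappa)\Psi$. We will use two summaries of $\omega$,
$$t=-\tfrac12\log|\Psi|,\qquad \ell=\tfrac d2\log(1+1/\kappa).$$

The density estimate $g_j^n$ is the posterior mean of $\tilde g_j$. The curve estimate $f_j^n(x)$ of RDG is the conditional mean of $y$ under $g^n_j$.

**2.2. Densities with a logarithmic pole.** The observations are independent, with true density $g_j$ in experiment $j$. Throughout, $J$ is fixed, $n=\sum_jn_j$ and $n_j/n\to\pi_j>0$. Single out one coordinate $u$ of $z$, either a predictor or an outcome, and call the others $v$. Put $T=-\log u$.

**Condition (P).** *Each $g_j$ is supported in $\mathcal Z=(0,1]\times\mathcal V$, where $\mathcal V$ is a bounded box, and $(T,v)$ has a bounded density. Equivalently, $g_j(z)\le C/u$. In experiment $j$, the density of $T$ is*
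$$\{\lambda_j+o(1)\}\,(\log s)^b/s^2\qquad(s\to\infty),$$
*where $b\in\mathbb R$ and $\lambda_j\ge0$. If $b\ge0$, at least one $\lambda_j$ is positive.*

A bounded $g_j$ has $\lambda_j=0$. Define
$$\pi_B=\sum_{j\in B}\pi_j,\qquad g_B=\sum_{j\in B}\frac{\pi_j}{\pi_B}g_j,\qquad\lambda_B=\sum_{j\in B}\pi_j\lambda_j,$$
and write $g$ and $\lambda$ when $B$ contains all experiments. Also let
$$L=(\log n)^b,\qquad\tau=\frac{nL}{\log^2n},\qquad N(s)=\#\{i:T_i>s\},\qquad D(s)=\sum_i(T_i-s)_+ .$$

We write "whp" for "with sampling probability tending to one". An event holds *a posteriori* if its posterior probability tends to one in probability. The symbol $\mathbb E$ denotes expectation under the true law. Positive constants $c,C$ may change from line to line. A *strip* of half-width $h$ is the $h$-neighborhood of a hyperplane.

The next lemma is proved in Appendix A.

**Lemma 1.** *Let $b\ge0$, and fix $\epsilon\in(0,1)$ and $r>0$.*

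(a) *Whp $\max_iT_i\le n^2$ and $N(n^\epsilon)\le n^{1-\epsilon/2}$. Also $N(r\tau)=O_P(\log^2n)$.*

(b) *$D(\tau)=O_P(nL\log\log n)$. The function $X_n(r)=\{D(\tau)-D(r\tau)\}/(nL)$ converges in probability to $\lambda\log r$, uniformly on compact subsets of $(0,\infty)$, and $\sup_{r\ge1}r^{-1/4}X_n(r)=O_P(1)$.*

(c) *For some $C_0$, whp*
$$|S_I|\ge n^{-C_0}\max_{i\in I}u_i^2\quad\text{for every set $I$ of more than $d$ observations.}\tag{3}$$

(d) *Whp, for all $h$, every strip of half-width $h$ contains at most $C_\epsilon nh+n^{2/3}$ observations with $u_i\ge\epsilon$.*

## 3. THE MARGINAL LIKELIHOOD

Let $B(i)$ be the block of observation $i$, and let $\Pi$ denote the prior. For a set $\Omega$ of hyperparameters, define
$$R_{\mathcal P}(\Omega)=\int_{\omega\in\Omega}\prod_{i=1}^n\frac{\tilde g_{B(i)}(z_i)}{g_{B(i)}(z_i)}\,d\Pi(\cdot\mid\mathcal P),$$
and write $R_{\mathcal P}$ when $\omega$ is unrestricted. For $b\ge0$, this quantity is governed by
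$$\psi_{\mathcal P}(r,\xi)=\lambda\log r-\frac{2\sigma_{\mathcal P}}{b+2}\sqrt{2(\nu r+\xi)},\qquad\sigma_{\mathcal P}=\sum_{B\in\mathcal P}\sqrt{\lambda_B},$$
with $\psi_{\mathcal P}=-\infty$ for $r\le0$. The square roots arise from placing component scales optimally along the $T$ axis. This is the classical point-density calculation of high-resolution quantization (Gray and Neuhoff, 1998).

**3.1. A lower bound.** Take sets $V_1,\dots,V_k$ and target weights whose sum is at most $1-\delta$. Under $\mathrm{DP}(\beta H_0)$, the probability that the first $k$ atoms fall in these sets, with at least the target weights, is no smaller than
$$(\delta/2)^\beta\prod_{l=1}^k\frac{\beta\delta\,H_0(V_l)}{2k}.\tag{4}$$
To see this, let each weight exceed its target by at most $\delta/(2k)$. On that region the joint density of the first $k$ stick-breaking weights is at least $\beta^k(\delta/2)^\beta$.

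**Lemma 2.** *Fix $\mathcal P$, a small $\delta>0$ and a large $A$. For each block there are finitely many weights $w_{Bl}$ summing to one, and compact parameter sets $V_{Bl}$ of positive volume, with the following property. Whp, whenever each $\tilde g_B$ contains components in the sets $V_{Bl}$ with weights at least $(1-2\delta)w_{Bl}$,*
$$\sum_{i:T_i\le A}\log\frac{\tilde g_{B(i)}(z_i)}{g_{B(i)}(z_i)}\ge-6\delta n .$$

*Proof.* The normalized restriction of $g_B$ to $\{T\le A\}$ is bounded, and it dominates $g_B$ on that set. Convolve it with a narrow Gaussian and mix in a small multiple of a fixed Gaussian. By dominated convergence, the Kullback–Leibler divergence from the restriction can be made less than $\delta/2$. Discretizing the convolution gives a finite mixture with divergence less than $\delta$. Choose neighborhoods $V_{Bl}$ of its atoms in which the kernels change on $\mathcal Z$ by a factor at most $e^\delta$. The law of large numbers completes the proof; it applies because $g_j\le Cg_B$ for $j\in B$. ∎

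**Proposition 1.** *If $b<0$, then $\log R_{\mathcal P}\ge-o_P(n)$. If $b\ge0$, then for every $r>0$,*
$$\log R_{\mathcal P}\ge-D(\tau)+nL\{\psi_{\mathcal P}(r,0)-o_P(1)\}.$$

*Proof.* Take a deterministic $t_*\ge\log n$. For each block take $K_B\le n$ deterministic *levels* in $[0,t_*]$, one of them $0$. Let $s_i$ be the largest level of $B(i)$ not exceeding $T_i$. We first show that, for each small $\delta$, whp
$$\log R_{\mathcal P}\ge-D(t_*)-\sum_i(T_i\wedge t_*-s_i)-(\nu t_*+C_\delta\log n)\sum_BK_B-C_\delta t_*-C\delta n.\tag{5}$$

Let $\Lambda_s$ be the diagonal matrix that multiplies $u$ by $e^{-s}$ and leaves $v$ unchanged. Let $U$ be a small compact neighborhood of $(0,\mathrm{Id})$, and put
$$U_s=\{(\Lambda_s\theta,\Lambda_s\Sigma\Lambda_s):(\theta,\Sigma)\in U\}.$$
The event that $\beta,\kappa\in[1,2]$ and $(\theta_0,\Psi)\in U_{t_*}$ has prior probability at least $e^{-Ct_*}$. On this event, the density of $H_0$ on any fixed compact set is at least $c|\Psi|^{\nu/2}$. Hence $H_0(V_{Bl})\ge c_\delta e^{-\nu t_*}$. Rescaling by $\Lambda_k^{-1}$ gives in the same way
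$$H_0(U_k)\ge ce^{-\nu(t_*-k)}\ge ce^{-\nu t_*}\qquad(0\le k\le t_*).$$

Require each $H_B$ to have the components of Lemma 2. For every integer $k$ that is the integer part of a level, require also an atom in $U_k$ of weight at least $\delta/\{2(1+k)^2\}$. By (4), the prior cost is covered by the third and fourth terms on the right of (5).

A kernel from $U_k$ is at least $ce^k$ on $\mathcal Z\cap\{T\ge k\}$, whereas $g_B\le Ce^T$. An observation with $T_i>A$ therefore has log likelihood ratio at least
$$-(T_i-s_i)-\{C+\log(1/\delta)+2\log(1+T_i)\}.$$
Since $\mathbb E\log(1+T)<\infty$, the terms in braces sum to at most $\delta n$ whp when $A=A(\delta)$ is large. Lemma 2 handles the other observations, and (5) follows.

Suppose $b<0$. Take $t_*=n/\log^3n$ and the $O(\log^2n)$ levels $(1+1/\log n)^k-1$ lying below $t_*$. The first sum in (5) has mean at most $\sum_i\mathbb E(1+T_i\wedge t_*)/\log n=o(n)$. Whp $\max_i T_i\le n$, and
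$$\int_{t_*}^n\mathbb EN(s)\,ds=O(nL\log\log n)=o(n).$$
Thus $D(t_*)=o_P(n)$. Letting $\delta\downarrow0$ proves the first claim.

Suppose $b\ge0$. Take $t_*=r\tau$ and $\mu(s)=n(\lambda_B+\delta)(\log s)^b/s^2$. Starting from $0$, let the gap after a level $s$ be $(1+s)/\log n$ if $s<n^\delta$, and $\Delta(s)=\{2\nu t_*/\mu(s)\}^{1/2}$ otherwise.

There are $O(\delta\log^2n)$ levels below $n^\delta$. Their cost in (5), and the mean rounding loss in their gaps, are $O(\delta nL)$. Above $n^\delta$ we have $\Delta(s)/s\asymp1/\log n$. The cost of these levels plus the mean rounding loss is therefore, up to a factor $1+o(1)$, at most
$$\int_{n^\delta}^{t_*}\Big\{\frac{\nu t_*}{\Delta}+\frac{\mu\Delta}2\Big\}ds=\int_{n^\delta}^{t_*}\sqrt{2\nu t_*\mu}\,ds\le\frac{2+o(1)}{b+2}\sqrt{2\nu r(\lambda_B+\delta)}\;nL .$$
Observations with $T_i>t_*$ add $O(\tau\log n)=o(nL)$ to the mean rounding loss.

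The summands $T_i\wedge t_*-s_i$ are independent and lie in $[0,t_*]$, so their sum has variance $O(\tau nL)=o(n^2L^2)$. Apply Lemma 1(b) to $D(r\tau)$ and let $\delta\downarrow0$. ∎

**3.2. A matching upper bound.** We need one inequality for pooled experiments. Consider a fixed set of $n'$ observations from block $B$, of which $n_j'$ come from experiment $j$, with $|n_j'/n-\pi_j|\le\delta$ and $\delta$ small. For every function $f\ge0$,
$$\mathbb E\prod_i\frac{f(z_i)}{g_B(z_i)}=\prod_{j\in B}\Big(\int\frac{fg_j}{g_B}\Big)^{n_j'}\le e^{C\delta n}\Big(\int f\Big)^{n'},\tag{6}$$
by the inequality between arithmetic and geometric means.

**Proposition 2.** *Let $b\ge0$, let $F\subset\mathbb R\times[0,\infty)$ be closed, and put $\Omega=\{\omega:(t/\tau,\ell/\tau)\in F\}$. For every real $\psi^*>\sup_F\psi_{\mathcal P}$, whp*
$$\log R_{\mathcal P}(\Omega)\le-D(\tau)+nL\psi^*.$$
*This remains true if the prior on $\omega$ is replaced by any other proper prior.*

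*Proof.* Fix a small $\epsilon>0$, and call an observation *deep* if $T_i>n^\epsilon$.

*Step 1: reduction to the deep observations.* The *code* of a sample lists its deep indices and their values of $\lfloor T_i\rfloor$. By Lemma 1(a), whp the code lies in a fixed set of $e^{o(n)}$ codes, each with at most $n^{1-\epsilon/2}$ indices.

For such a code $k$, let $P(k)$ be the probability under the model, given $\mathcal P$, of the following event: $\omega\in\Omega$, and the listed observations lie in $\mathcal Z$, have the listed integer parts and satisfy (3). Bound $g_j/g_B$ by a constant at the deep indices and use (6) at the others. This gives, uniformly in $k$,
$$\mathbb E\big[R_{\mathcal P}(\Omega);\ \text{the code is }k\text{ and (3) holds}\big]\le e^{o(n)}P(k).$$
Divide by $P(k)$, sum over $k$ and apply Markov's inequality. Whp $R_{\mathcal P}(\Omega)\le e^{o(n)}P(k)$ at the observed code.

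Given $\omega$ and a clustering $\rho$ of the deep indices, the clusters are independent. Let $p_I$ be the probability that cluster $I$ meets the requirements involving only its own members. Then whp
$$\log R_{\mathcal P}(\Omega)\le o(n)-\inf_{\omega\in\Omega,\,\rho}\ \sum_{I\in\rho}\log(1/p_I).\tag{7}$$

*Step 2: the cost of a cluster.* Call $I$ *large* if $m>d$, and put $s_I=t\wedge\min_{i\in I}T_i$. By (3), $|\Psi_I|\ge\max(|\Psi|,|S_I|)\ge n^{-C}e^{-2s_I}$ on the required region. That region has volume at most $C^m\exp(-\sum_{i\in I}T_i)$. Hence (2) yields
$$\log(1/p_I)\ge\ell+\nu(t-s_I)+\sum_{i\in I}(T_i-s_I)-Cm\log n.\tag{8}$$

For a *small* cluster, with $m\le d$, we claim that
$$\log(1/p_I)\ge\max\Big\{\sum_{i\in I}(T_i-t)_+,\ c_1\sum_{i\in I}|T_i-t'|\Big\}-C,\tag{9}$$
where $t'$ depends only on $\omega$, and $c_1>0$ only on $(\nu,d)$. For the first bound, keep only the members with $T_i>t$. If there are $m'$ of them, their joint density is at most $Ce^{m't}$ by (2), and we multiply by the volume as before.

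For the second bound, write the $u$ coordinate of one observation as $e^{-t'}(a_0+a_1Y)$. Here $Y$ is standard Student, $a_1>0$ and $|a_0|+a_1=1$. Polynomial tails give $\Pr(|a_0+a_1Y|\ge e^h)\le Ce^{-ch}$ for $h\ge0$. The same bound holds for $\Pr(|a_0+a_1Y|\le e^{-h})$: use the bounded density of $Y$ if $a_1\ge e^{-h/2}$, and its tails otherwise. Applying this to the member farthest from $t'$ proves (9).

The error terms in (8) and (9) sum to $o(n)$, and we omit them below. Fix a small $r_0>0$. If $t\le r_0\tau$, these bounds show that the total cost is at least $D(r_0\tau)$.

*Step 3: the cost of resolving the pole.* Suppose $t>r_0\tau$, and put
$$\chi=(1-\epsilon)\min(\nu t+\ell,\ \tau\log n).$$
Observations with $T_i>t$ contribute at least $D(t)$. For small clusters containing such an observation we use the first bound in (9) and discard their other members. Whp at most $dN(r_0\tau)\le\log^3n$ observations are discarded. For the other small clusters we use the second bound.

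Fill $(n^\epsilon,n^{1-\epsilon}]$, up to a final remainder, with consecutive intervals $W=(s,(1+\epsilon)s]$. Ignore the $O(1/\epsilon)$ intervals that meet $[t'/2,2t']$. Fix a remaining interval $W$ and a block with $\lambda_B>0$. Mark the left endpoint of $W$, and mark each $s_I\in W$ that belongs to a large cluster of this block. Say there are $k$ marks of the second kind.

By (8), each of these $k$ marks costs at least $\chi$, since $s_I\le n^{1-\epsilon}=o(t)$. In addition, each retained observation of the block in $W$ costs at least its distance to the nearest mark on its left. For large clusters this follows from (8). For small clusters it follows from (9), because $c_1|T_i-t'|\ge c_1T_i/2\ge\epsilon s$.

Put $\mu=n\lambda_B(\log s)^b/s^2$ and split $W$ into $Q=\lceil\log^3n\rceil$ equal cells. Each cell has expected count at least $n^{\epsilon/2}$. By Chernoff's bound, whp every cell of every interval retains at least $(1-4\epsilon)\mu|W|/Q$ observations of the block, whichever $\log^3n$ are discarded.

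The unmarked cells form at most $k+1$ runs, of total length at least $Q-k$. An observation in the $l$th cell of a run costs at least $(l-1)|W|/Q$. By Cauchy–Schwarz, the cost assigned to $W$ is at least
$$\chi k+(1-4\epsilon)\frac{\mu|W|^2}{2(k+1)}\Big(1-\frac{2k+1}Q\Big)_+^2\ \ge\ (1-C\epsilon)|W|\sqrt{2\chi\mu}-\chi .$$
If $2k+1\le\epsilon Q$, the last step is the inequality between arithmetic and geometric means. Otherwise the term $\chi k$ suffices, since $|W|\sqrt{\mu/\chi}=O(\log n)$.

For fixed $\epsilon$, the number of intervals is of order $\log n$ and their values of $|W|\sqrt\mu$ are comparable. The ignored intervals are thus negligible, and
$$\sum_W|W|\sqrt\mu\ge(1-C\epsilon)\frac{2}{b+2}\sqrt{n\lambda_BL}\,\log n .$$
The terms $-\chi$ are also negligible, because $\chi\le\tau\log n$. Summing over blocks, the total cost is at least
$$D(t)+(1-C\epsilon)\frac{2\sigma_{\mathcal P}}{b+2}\sqrt{2\min(\nu r+\xi,\log n)}\;nL,\qquad(r,\xi)=(t/\tau,\ell/\tau).\tag{10}$$

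*Step 4: optimization.* We bound $\{D(\tau)-\text{cost}\}/(nL)$ with Lemma 1(b), distinguishing four regions for a large constant $r_1$.

- If $r\le r_0$, it is at most $\lambda\log r_0+o_P(1)$.
- If $r>r_0$ and $\nu r+\xi\le r_1$, it is at most $\psi_{\mathcal P}(r,\xi)+C\epsilon\sqrt{r_1}+o_P(1)$.
- If $r>r_0$ and $r_1<\nu r+\xi\le\log n$, it is at most $O_P(1)(\nu r+\xi)^{1/4}-c(\nu r+\xi)^{1/2}$.
- Otherwise it is at most $O_P(\log\log n)-c\sqrt{\log n}$.

Each bound is uniform on its region. Choose $r_0$ small and $r_1$ large, then choose $\epsilon$ small, and apply (7). ∎

## 4. POSTERIOR CONSISTENCY AND ITS FAILURE

**4.1. Clustering of the curves.** Define
$$\mathcal I(\mathcal P)=\sum_{B\in\mathcal P}\pi_B\int g_B\log\frac{g_B}g,\qquad\mathcal H(\mathcal P)=2\log\sum_{B\in\mathcal P}\sqrt{\lambda_B/\lambda}.$$
The first is the mutual information between an observation and its block. The second is the Rényi entropy of order $1/2$ of the blocks' shares of the pole.

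**Theorem 1.** *Assume (P) with $b\ge0$. For every partition $\mathcal P$,*
$$\log\frac{\Pi(\mathcal P\mid\text{data})}{\Pi(\mathcal O\mid\text{data})}=n\,\mathcal I(\mathcal P)-n(\log n)^b\{\lambda\,\mathcal H(\mathcal P)+o_P(1)\}.\tag{11}$$
*Given $\mathcal P$, the posterior of $(t/\tau,\ell/\tau)$ concentrates at $(r_{\mathcal P},0)$, where*
$$r_{\mathcal P}=\frac{\lambda^2(b+2)^2}{2\nu\sigma_{\mathcal P}^2}.$$

*Proof.* The function $\psi_{\mathcal P}$ has compact upper level sets and the unique maximizer $(r_{\mathcal P},0)$, with value $\lambda\log r_{\mathcal P}-2\lambda$. Propositions 1 and 2 give the concentration statement, and also
$$\log R_{\mathcal P}=-D(\tau)+nL\{\lambda\log r_{\mathcal P}-2\lambda+o_P(1)\}.$$
The posterior odds equal
$$\frac{w(\mathcal P)R_{\mathcal P}}{w(\mathcal O)R_{\mathcal O}}\prod_i\frac{g_{B(i)}(z_i)}{g(z_i)}.$$
The logarithm of the product is $n\mathcal I(\mathcal P)+o_P(n)$, and $\log(r_{\mathcal P}/r_{\mathcal O})=-\mathcal H(\mathcal P)$. ∎

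**Corollary 1.** *Assume (P).*

(a) *If $b>0$, all experiments with $\lambda_j>0$ lie in one block a posteriori.*

(b) *If $b=0$, the posterior concentrates on the maximizers of $\mathcal I(\mathcal P)-\lambda\mathcal H(\mathcal P)$.*

(c) *If $b=0$ and $\lambda_1=\dots=\lambda_J>1$, the only maximizer is $\mathcal O$.*

*Proof.* Parts (a) and (b) follow from (11). In (c) we have $\lambda_B/\lambda=\pi_B$, so $\mathcal I(\mathcal P)\le\sum_B\pi_B\log(1/\pi_B)\le\mathcal H(\mathcal P)$. Moreover, $\mathcal H(\mathcal P)>0$ for $\mathcal P\ne\mathcal O$. ∎

*Remark 1.* Take $b=0$ and two experiments of equal size with $\lambda_1=\lambda_2=\lambda$. They are merged if their Jensen–Shannon divergence is below $\lambda\log2$, and separated if it is above. So every $\lambda>0$ merges some distinct densities, and densities with disjoint supports show that the constant $1$ in (c) cannot be lowered. The criterion in (b) has the form of the deterministic information bottleneck of Strouse and Schwab (2017), with a Rényi entropy in place of Shannon's.

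**4.2. Limits of the densities.** We first control the remaining hyperparameters. Let $\Omega_n$ be the set of $\omega$ satisfying
$$c\tau\le t\le C\tau,\qquad\ell\le t/2,\qquad\beta\ge n^{-2},\qquad\beta+\operatorname{tr}\Psi+\kappa(1+\|\theta_0\|^2)\le\log^4n,$$
where $c<r_{\mathcal P}<C$ for all $\mathcal P$.

**Proposition 3.** *Let $b\ge0$. Given any $\mathcal P$, a posteriori $K\le2\log^3n$ and $\omega\in\Omega_n$.*

*Proof.* Theorem 1 gives the conditions on $t$ and $\ell$. When they hold, the Student law of one observation has a scale matrix with determinant $Ce^{-2(t-\ell)}\le e^{-c\tau}$. Hence there is a strip of half-width $e^{-c'\tau}$, determined by $\omega$, whose complement has Student probability at most $e^{-c''\tau}$.

If this strip contains more than $d$ observations, then (3) forces all of them to have $T_i>c'\tau/2$. Thus whp every such strip contains at most $\log^3n$ observations.

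Under the model, given $(\omega,\rho)$, the first members of the clusters are independent Student variables. The model probability that the conditions on $(t,\ell)$ hold and at least $\log^3n$ first members miss the strip is at most
$$(ne^{-c''\tau})^{\log^3n}\le e^{-cnL\log n}.$$
By Proposition 1, Lemma 1(b) and $g_B\ge cg_j$, the ratio of the marginal likelihood to the true likelihood is at least $\exp\{-O_P(nL\log\log n)\}$. Markov's inequality, applied to the numerator of the posterior, shows that this event has vanishing posterior probability. So $K\le2\log^3n$ a posteriori.

The other bounds follow from the full conditional distributions; see Appendix B. ∎

**Theorem 2.** *Assume (P).*

(a) *If $b<0$, the posterior of each $\tilde g_j$ is weakly consistent at $g_j$.*

(b) *If $0\le b<2$, then given any $\mathcal P$, the posterior of $\tilde g_B$ concentrates on weak neighborhoods of $g_B$, for each $B\in\mathcal P$.*

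(c) *If $b=2$, there is $c>0$ such that a posteriori $\max_j\int_{u\le-1}\tilde g_j\ge c$. The posterior is therefore not weakly consistent.*

(d) *If $b>2$, then $\mathcal P=\mathcal O$ a posteriori. The posterior of every $\tilde g_j$ concentrates on $L^1$ neighborhoods of $\phi_*$, the Gaussian density with the mean and covariance of the pooled density $g$.*

*Proof of (b).* We use the testing argument of Schwartz (1965), after absorbing the observations near the pole into the prior. Fix a small $\delta$, and choose $A$ so large that $O=\{i:T_i>A\}$ has at most $\delta^2n$ elements whp. Let $\Pi'$ be the conditional law of the parameters given $\mathcal P$, the event $\omega\in\Omega_n$ and the observations in $O$. The posterior given $\mathcal P$ and $\Omega_n$ is proportional to
$$\prod_{i\notin O}\frac{\tilde g_{B(i)}(z_i)}{g_{B(i)}(z_i)}\,d\Pi'.\tag{12}$$

Under $\Pi'$, condition on $\omega$ and on the atoms of the $m$ observations of $O$ that belong to block $B$. Then $H_B=\zeta H'+(1-\zeta)H''$, where $\zeta\sim\mathrm{Beta}(\beta,m)$ and $H'\sim\mathrm{DP}(\beta H_0)$ are independent. If $m=0$ then $\zeta=1$. Otherwise
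$$\Pr(\zeta>1-\delta)\ge\beta(1-\delta)^\beta\delta^m/m\ge e^{-\delta n-o(n)} .$$
For every fixed compact set $V$ of positive volume, uniformly on $\Omega_n$,
$$H_0(V)\ge c\,\kappa^{d/2}|\Psi|^{\nu/2}e^{-C\log^4n}\ge e^{-C\tau}=e^{-o(n)}.$$
This is where $b<2$ is used. By (4) and Lemma 2, the total mass of (12) is at least $e^{-C\delta n}$ whp.

Now let $\varphi$ be bounded with $\int\varphi g_B=0$, and consider the set where $\int\varphi\tilde g_B>\eta$. If $\delta$ is small, then whp the average of $\varphi$ over the observations of $B$ outside $O$ is at most $\eta/2$. On that event, replacing $\tilde g_B$ by $\tilde g_Be^{-h(\varphi-\eta/2)}$, with $h>0$, can only increase (12). For a small fixed $h$, the replacement has integral at most $1-c_\eta$ throughout the set considered.

Given $O$ and its observations, the other observations are independent with densities at most $g_j/(1-\delta)$. By (6), the mass of this set under (12), restricted to the event above, has conditional expectation at most $\exp(C\delta n-c_\eta'n)$. Markov's inequality gives the result when $\delta$ is small enough.

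*Proof of (a).* Use the same test with the original prior, with $O$ empty, and with the true densities $g_j$ as denominators. The total mass is at least $e^{-o_P(n)}$, by Proposition 1 applied to the partition into singletons.

*Proof of (c) and (d).* We compare partitions directly, a strategy also used by Miller and Harrison (2014). Fix $\epsilon>0$ and then a small $\eta>0$. Call a cluster *thick* if $m>n^{3/4}$ and every eigenvalue of $S_I/m$ is at least $(\eta m/n)^2$.

If $m>n^{3/4}$ and the cluster is not thick, half of its members lie in a strip of half-width $\sqrt2\eta m/n$. By Lemma 1(d), for $\eta$ small, at most $m/6$ of those have $u_i\ge\epsilon$. So at least $m/3$ of its members have $u_i<\epsilon$. The clusters that are not thick therefore contain, a posteriori, at most
$$Kn^{3/4}+3\,\#\{i:u_i<\epsilon\}=3n\int_{u<\epsilon}g+o_P(n)\tag{13}$$
observations.

Fix $k\ge2$ and $\omega\in\Omega_n$. In a configuration $(\mathcal P,\rho)$ with at least $k$ thick clusters, merge the first $k$ of them, and merge the blocks that contain them. By (2), each thick cluster satisfies
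$$\log M(I)\le-\ell-\nu t+C_\eta m+2dm\log(n/m).$$
The sum of $m\log(n/m)$ over the $k$ clusters is at most $n\log(k+1)$. For their union, $\Psi_I/m$ has bounded norm, so $\log M\ge-\ell-\nu t-Cn$.

The remaining factors of (1) decrease by at most a factor $e^{Cn}$. Indeed, merging the clusters multiplies them by at least $\beta^{1-k}$, and merging blocks of sizes $n'$ and $n''$ multiplies them by at least
$$c\,\frac{\beta^{(n')}\beta^{(n'')}}{\beta^{(n'+n'')}}\ge c\,2^{-n}\frac\beta{\beta+n}.$$
Each resulting configuration has at most $C(k+1)^n$ preimages. Consequently, for large $n$,
$$\Pi(\text{at least $k$ thick clusters},\ \omega\in\Omega_n\mid\text{data})\le\exp\{-c(k-1)\tau+C_\eta n\log(k+1)\},\tag{14}$$
where $c$ and $C_\eta$ do not depend on $k$.

Given $\rho$ and $\omega\in\Omega_n$, a cluster of size proportional to $n$ has weight distributed as $\mathrm{Beta}(m,n_B-m+\beta)$. By conjugacy, its atom is within $o_P(1)$ of $(\bar z_I,S_I/m)$.

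If $b>2$, then $\tau/n\to\infty$ and we may take $k=2$ in (14). Since $\epsilon$ is arbitrary, (13) shows that one cluster contains a fraction $1-o_P(1)$ of the observations. It meets every experiment, so $\mathcal P=\mathcal O$. Its weight tends to one. Because the data are bounded, its mean and covariance tend to those of $g$. This proves (d).

If $b=2$, then $\tau=n$. Choose $\epsilon$ so that (13) is below $n/2$, and then $k$ so that (14) tends to zero. Some thick cluster has $m\ge n/(2k)$. Its component has weight bounded below, a bounded mean, and covariance eigenvalues bounded away from zero and infinity. It therefore gives mass bounded below to $\{u\le-1\}$, which proves (c). ∎

**Corollary 2.** *For $J=1$, under (P), the posterior is weakly consistent if and only if $b<2$. For $J\ge2$, it is weakly consistent at every collection of densities satisfying (P) with exponent $b$ if and only if $b<0$. For $b>2$, the conditional medians of $y$ under every $g_j^n$ converge to the least-squares affine regression of $y$ on $x$ under $g$. This convergence is in Lebesgue measure on bounded sets, in probability.*

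*Proof.* The first two statements combine Theorem 2, Corollary 1 and Remark 1. For the third, Theorem 2(d) gives $\|g_j^n-\phi_*\|_1\to0$ in probability, and
$$\int\phi_*(x)\,\|g_j^n(\cdot\mid x)-\phi_*(\cdot\mid x)\|_1\,dx\le2\|g_j^n-\phi_*\|_1 .$$
The conditional medians under $\phi_*$ are unique and equal the least-squares regression. ∎

*Remark 2.* If $b\ge-1$ and $\lambda_j>0$, then $\mathbb ET=\infty$ and $\mathbb E\log(1+T)<\infty$ in experiment $j$, so $\int g_j\log g_j=\infty$. The random densities are almost surely bounded, so their Kullback–Leibler divergence from $g_j$ is almost surely infinite. The consistency statements in this range thus hold outside the Kullback–Leibler support.

**4.3. The mean curves.** The estimate $f_j^n$ is not a continuous functional of $g_j^n$, so it needs a separate argument. Let $a_\kappa$ be the shape parameter of the prior on $\kappa$.

**Theorem 3.** *Assume (P), $\nu>d$ and $a_\kappa>1/2$. Suppose that either $b>0$ and all $\lambda_j>0$, or $b=0$ and $\mathcal O$ is the only maximizer of $\mathcal I-\lambda\mathcal H$. Then, for all $j,k$ and every bounded measurable set $\mathcal X$,*
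$$\int_{\mathcal X}\frac{\|f_j^n(x)-f_k^n(x)\|}{1+\|f_k^n(x)\|}\,dx\to0\quad\text{in probability.}$$
*In particular, if the true mean curves $f_j$ and $f_k$ differ on a set of positive measure, their estimates cannot both be pointwise consistent.*

*Proof.* Given $(\mathcal P,\rho,\omega)$, the predictive density is a mixture of Student laws with at least $\nu-d+1>1$ degrees of freedom. By (2), its first absolute moment is at most a constant times
$$G(\omega)=\big(1+\|\theta_0\|+\sqrt{\operatorname{tr}\Psi}\big)\big(1+\kappa^{-1/2}\big).$$
This function is integrable under the prior. Apply Proposition 2 to the prior tilted by $G$, and compare with $R_{\mathcal O}$ as in Theorem 1. Whp the posterior expectation of $G\,1\{\mathcal P\ne\mathcal O\}$ is at most $e^{-cn}$. Since $\tilde g_j=\tilde g_k$ under $\mathcal O$, whp
$$\int(1+\|z\|)\,|g_j^n-g_k^n|\,dz\le Ce^{-cn}.\tag{15}$$

Next fix $\epsilon$ with $\int_{u\ge\epsilon}g>1/2$. Some cluster has at least $n/(2K)$ members with $u_i\ge\epsilon$. By Lemma 1(d) and Proposition 3, a posteriori no strip of half-width $c/K$ contains more than half of them. The eigenvalues of $\Psi_I/m$ for this cluster thus lie in $[cK^{-3},C]$.

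A posteriori, the corresponding component has covariance within a factor two of $\Psi_I/m$, a bounded mean, and weight at least $c/K$. As $K\le2\log^3n$ and $\mathcal P=\mathcal O$ a posteriori, whp the marginal density satisfies $g_j^n(x)\ge\exp(-\log^{10}n)$ on $\mathcal X$. The result follows from (15) and the identity
$$(f_j^n-f_k^n)(x)\,g_j^n(x)=\int\{y-f_k^n(x)\}\,(g_j^n-g_k^n)(y,x)\,dy.\qquad∎$$

## 5. AN ILLUSTRATION: CURVES THAT CANNOT BE TOLD APART

Take scalar $x$ and $y$, with the values $\nu=3$ and $a_\kappa=1$ used by RDG, so that Theorem 3 is available. The first two examples satisfy the sampling assumptions of their Section 4.2.

First, let $x$ be uniform on $(0,1]$ in every experiment, and let
$$y=A_je^{-2/x}\,\varepsilon,\qquad\varepsilon\sim\mathrm{Uniform}(1/2,3/2),$$
with $\varepsilon$ independent of $x$ and distinct $A_j\in(0,1]$. These are Arrhenius curves observed with multiplicative noise. With $u=y$ we have $T=2/x-\log(A_j\varepsilon)$. The pair $(T,x)$ has a bounded density, and the density of $T$ is asymptotic to $2/s^2$. Thus $b=0$ and $\lambda_j=2$.

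By Corollary 1(c), the posterior probability that all curves are identical tends to one. By Theorem 3, no two of the estimates are both pointwise consistent. Corollary 3 of RDG therefore fails for a uniform design and infinitely differentiable curves.

Second, the design alone can cause the failure. Let all experiments have design density
$$\frac{2}{x(2-\log x)^2},\qquad0<x\le1,$$
and let $y=f_j(x)+\varepsilon$, with independent errors having a bounded, compactly supported density. With $u=x$ we again have $b=0$ and $\lambda_j=2$. The curves are merged for *every* choice of bounded measurable $f_1,\dots,f_J$.

Finally, keep these additive errors and give all experiments a uniform design, except the first. In the first, mix into the uniform design an arbitrarily small fixed proportion of points whose $T$ has density proportional to $\log^3(e+s)/(e+s)^2$. Then $b=3$. By Corollary 2, all $J$ estimated median curves converge to one straight line, including those of the uncontaminated experiments.

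## 6. DISCUSSION

We have located two thresholds for the model of RDG. Pooling of distinct curves begins at $b=0$, and estimation of a single density breaks down at $b=2$. Neither threshold depends on the dimension or on the parameters of the hyperpriors, and neither does the criterion (11). Tuning these parameters therefore cannot remove the problem. For one curve, the failure is caused by learning the baseline measure: if $\omega$ is held fixed, the proof of Theorem 2(b) gives weak consistency for every $b$.

Our examples do not contradict Theorem 2 of RDG, whose true densities are bounded Gaussian mixtures. They show that the passage from those densities to general compactly supported ones cannot be justified.

The results have some limits. They hold in probability and for proportional sample sizes, and the positive ones concern the weak topology. Convergence to the least-squares fit is proved for conditional medians, while for conditional means we prove only merging. We have not treated poles heavier than those in (P), and we make no claim about the sample sizes at which the limits become visible.

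## APPENDIX A. PROPERTIES OF THE SAMPLE

This appendix proves Lemma 1. As $n,s\to\infty$, we have $\mathbb EN(s)\sim n\lambda(\log s)^b/s$, and $\operatorname{Var}N(s)\le\mathbb EN(s)$. Part (a) follows from Markov's inequality.

For (b), use $D(\tau)=\int_\tau^\infty N(s)\,ds$. Whp $\max_i T_i\le nL\log n$, and the integral up to that point has mean $O(nL\log\log n)$. For $s\asymp\tau$ we have $\mathbb EN(s)\to\infty$, so $X_n(r)\to\lambda\log r$ in $L^1$. Monotonicity in $r$ gives local uniformity. For $r\ge1$,
$$r^{-1/4}\int_\tau^{r\tau}N(s)\,ds\le\int_\tau^\infty(s/\tau)^{-1/4}N(s)\,ds,$$
and the right side has mean $O(nL)$.

For (c), it suffices to treat sets of $d+1$ points, since $S_I$ increases with $I$. For such a set, $(d+1)|S_I|$ is the squared determinant of the matrix with rows $(1,z_i)$. Label any one of the points by $1$. Up to sign, this determinant is $u_1(\Delta_0+\Delta_1e^{T_1})$. Here $\Delta_0$ is the determinant with rows $(1,v_i)$, $i\ne1$, and $\Delta_1$ does not involve $T_1$.

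Since $\Delta_0$ is a nonzero polynomial, the subset of the box where $|\Delta_0|<\delta$ has volume at most $C\delta^c$. Elsewhere, $|\Delta_0+\Delta_1e^{T_1}|<\delta^2$ confines $T_1$ to a set of length at most $C\delta$. The densities of $(T,v)$ are bounded. So the probability that all $T_i\le n^2$ and the determinant is below $\delta^2u_1$ in absolute value is at most $Cn^{2(d+1)}\delta^c$. Take $\delta$ to be a large negative power of $n$ and sum over ordered tuples.

For (d), the densities are bounded by $C/\epsilon$ on $\{u\ge\epsilon\}$. Strips form a Vapnik–Chervonenkis class, so the counts differ from their means by $O_P(\sqrt n)$ uniformly. ∎

## APPENDIX B. FULL CONDITIONAL DISTRIBUTIONS

This appendix completes the proof of Proposition 3. Condition on the data and on $(\mathcal P,\rho)$ with $K\le2\log^3n$. All probabilities and expectations below refer to this conditional posterior.

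**B.1. The precision parameter.** By (1), the density of $\beta$ is proportional to a gamma density with shape $a_\beta+K-|\mathcal P|$ and the prior rate, multiplied by $\prod_B1/(\beta+1)^{(n_B-1)}$. Here $a_\beta$ is the prior shape. The last factor is decreasing, so $\beta$ has mean at most $CK$. It varies by a bounded factor on $(0,1/n]$, so $\beta<n^{-2}$ has probability $O(n^{-a_\beta})$.

**B.2. The baseline measure.** Given the occupied atoms $(\theta_I,\Sigma_I)$, the matrix $\Psi$ is Wishart with $K\nu$ added degrees of freedom and a scale matrix no larger than the prior one. Hence $\operatorname{tr}\Psi$ has mean at most $CK$.

Put $q_I=(\theta_I-\theta_0)'\Sigma_I^{-1}(\theta_I-\theta_0)$. Given the atoms and $\theta_0$, the parameter $\kappa$ is gamma, with shape $a_\kappa+Kd/2$ and with $\frac12\sum_Iq_I$ added to the prior rate. Hence $\kappa$ and $\kappa\sum_Iq_I$ have means at most $CK$.

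Take the largest cluster, so that $m\ge n/K$, and put $e=\bar z_I-\theta_0$. Given $\omega$, the matrix $\Sigma_I^{-1}$ has mean $(\nu+m)\Psi_I^{-1}$. Given also $\Sigma_I$, the vector $\theta_I-\theta_0$ has mean $me/(\kappa+m)$. When $\kappa\le m$ and $\operatorname{tr}\Psi\le m$, the mean of $\kappa q_I$ given $\omega$ is therefore at least
$$\frac{\kappa m}4\,e'\Psi_I^{-1}e\ \ge\ \frac{\kappa m\|e\|^2}{4\operatorname{tr}\Psi_I}\ \ge\ c\min(\kappa\|e\|^2,m).$$
Since $K/m\to0$, Markov's inequality gives $\kappa\|e\|^2=O_P(K)$. The data are bounded, so
$$\beta+\operatorname{tr}\Psi+\kappa(1+\|\theta_0\|^2)=O_P(\log^3n),$$
uniformly over the conditioning values. ∎
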